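\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{booktabs,float,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\FI}{\mathfrak{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Stability and Generalization of Noisy Quantum Neural Networks:\\ A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

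\begin{abstract}
Quantum noise has been proposed as a regularizer for quantum neural networks (QNNs). We determine which noise channels can play this role. Suppose that every trainable gate is followed by a fixed channel, and consider the shortest training time after which stochastic gradient descent on $m$ examples can overfit, in a QNN of any size. We prove that this time is linear in $m$, polylogarithmic in $m$, or zero. Two linear conditions on the Kraus operators decide which case occurs. Depolarizing noise is of the first type, amplitude damping is of the second, and dephasing transverse to the gate is of the third. In particular, noise makes training stable uniformly in the number of gates if and only if it rules out the Heisenberg limit of quantum metrology. For Pauli rotations with noise of the first two types, we bound the generalization gap through the asymptotic quantum Fisher information of one noisy gate, with only a logarithmic dependence on the number of gates $K$. This logarithm can be removed exactly for the first type. For the second type, the overfitting time with $K\gg m$ gates is $m/\log(K/m)$, up to doubly logarithmic factors.
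\end{abstract}

\section{Introduction}
Quantum neural networks (QNNs) are parameterized quantum circuits trained by a classical optimizer, usually stochastic gradient descent (SGD). The standard bounds on their generalization gap scale roughly as $\sqrt{K/m}$, for $K$ trainable gates and $m$ examples \cite{du2022,caro2022}. These bounds are empty when $K\gg m$, and QNNs can indeed fit random labels \cite{gil2024}. The gates of a real device are noisy, however, and simulations suggest that this noise can reduce overfitting \cite{somogyi2024,scala2025,zhang2026}.

Yang, Xie and Xu \cite{yang2025} studied this effect through algorithmic stability. For a training time $\tau$, the sum of the step sizes, their stability bound has the form $e^{\mathcal O(K\tau)}/m$. Depolarizing noise reduces the exponent. On this basis they proposed hardware noise as a form of regularization, and suggested that the analysis carries over to other noise models. Their noise channel acts on the whole register, so it multiplies the output of the network by a small scalar and adds a constant. The bound improves because the signal shrinks. Local noise behaves differently: a circuit with arbitrarily many noisy gates can keep an output of constant size. This leaves the basic question open.
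\begin{center}
\emph{Which noise channels keep an arbitrarily large QNN from overfitting, and for how long?}
\end{center}

We answer it for every finite-dimensional noise channel and every gate generator. The contributions are as follows.
\begin{itemize}
\item We prove a trichotomy (Theorem \ref{thm:main}). The overfitting time is $\Theta(m)$, or lies between $\Omega(\log m)$ and $\mathcal O(\log^2m)$, or is zero. We call the corresponding gates type I, II and III. The type is read off from the Kraus operators.
\item We show that SGD is stable uniformly in $K$ exactly when the asymptotic quantum Fisher information $\FI$ of the noisy gate is finite. In that case $\FI$ takes the place of $K$ in the stability bound (Theorems \ref{thm:stab} and \ref{thm:lowF}).
\item We bound the gap by $\mathcal O(\sqrt{\tau/m})$ for type I, and by $\mathcal O(\sqrt{\tau\log K/m})$ for Pauli rotations of type II (Theorem \ref{thm:gen}). The second bound covers amplitude damping, which cannot be written as a random perturbation of the angles. Its proof represents the network by operators on a bosonic Fock space.
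\item We show that every type II gate admits a QNN that overfits in time $\mathcal O(\log^2m)$ (Theorem \ref{thm:lowII}). The same construction shows that the logarithmic dependence on $K$ is nearly optimal, from linear to exponential circuit size (Corollary \ref{cor:finite}).
\end{itemize}

\section{Related Work}
\textbf{Generalization of noisy QNNs.} The closest works are the stability analyses \cite{yang2025,zhu2025}, which treat depolarizing noise. Other bounds use the Rademacher complexity of noisy circuits \cite{bu2021}, the Fisher information matrix of the whole model \cite{khanal2024,scala2025}, or PAC-Bayesian norms of channels summed over the layers \cite{rodriguez2026}. Ngo et al.\ \cite{ngo2026} give bounds for Born machines that do not depend on the number of parameters, assuming that local Pauli noise is scrambled into approximately white noise. Zhang et al.\ \cite{zhang2026} explain the optimal noise level using a surrogate model and a local linearization. They list an account in terms of the optimization dynamics as an open problem. We know of no earlier necessary and sufficient condition for a noise channel to regularize.

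\textbf{Noisy quantum metrology.} The quantity $\FI$ comes from the channel extension method \cite{fujiwara2008,dkg2012,dm2014}. Zhou and Jiang \cite{zhou2021} proved that it is attainable, and that the Heisenberg limit is reachable exactly when the generator lies outside the Kraus span. The boundary between types II and III is their criterion, and we use their theorem. Our argument for type I is a Gaussian version of the classical simulation method of \cite{dkg2012}. Our upper bound for type II is inspired by the quantum simulation method of \cite{kd2013}, but it uses operators of bounded second moment in place of a physical simulation. Types I and II have the same metrological scaling, yet their overfitting times are exponentially far apart. Quantum Fisher information was used to bound gradient estimators in \cite{gentini2020}.

\textbf{Stability and generalization.} Uniform stability was introduced in \cite{bousquet2002} and applied to SGD in \cite{hardt2016}, whose recursion we reuse. We also use relative entropy bounds on Rademacher averages \cite{meir2003,kakade2008} and the matrix Laplace transform method \cite{tropp2012}. The idea that gradient descent can write the sample into its parameters appears in \cite{abbe2021,amir2021}. Here this has to be done with smooth bounded functions that noisy gates can implement. For that step we use the spin-to-oscillator embedding of \cite{guta2006}.

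\section{Problem Setup}
\subsection{Quantum Computation Basics and Notations}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_2$ for the norm of a vector, and $[n]=\{1,\dots,n\}$.

\textbf{Noisy gates.} Let $P$ be a Hermitian matrix with $\|P\|\le1$, and let $\cN(\rho)=\sum_iE_i\rho E_i^\dagger$ be a channel with linearly independent Kraus operators. Its input and output dimensions are finite and may differ. The noisy gate is
\[
\Lambda_\theta(\rho)=\cN(U_\theta\rho U_\theta^\dagger),\qquad U_\theta=e^{-i\theta P/2}.
\]
Pauli rotations on any number of qubits satisfy $P^2=I$.

\begin{definition}[Type of a Noisy Gate]
Let $\cK=\operatorname{span}\{E_i\}$ and $\cK^\dagger\cK=\operatorname{span}\{E_i^\dagger E_j\}$. The gate has
\begin{itemize}
\item \emph{type I} if $\cK P\subseteq\cK$;
\item \emph{type II} if $\cK P\not\subseteq\cK$ and $P\in\cK^\dagger\cK$;
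\item \emph{type III} if $P\notin\cK^\dagger\cK$.
\end{itemize}
\end{definition}
Since $P=\sum_iE_i^\dagger(E_iP)$, type I implies $P\in\cK^\dagger\cK$. Hence every gate has exactly one type.

Let $V=\sum_iE_i\otimes\ket i_E$ be the Stinespring isometry of $\cN$. The \emph{asymptotic quantum Fisher information} of the gate is
\begin{equation}\label{eq:F}
\FI=\min\left\{\|hV-VP\|^2:\ h=h^\dagger\text{ acts on }E,\ \ V^\dagger hV=P\right\},
\end{equation}
with $\min\emptyset=\infty$. It is finite exactly for types I and II.

\textbf{Quantum neural network.} A QNN with $K$ trainable gates is a function
\begin{equation}\label{eq:qnn}
f_{\bt}(x)=\Tr\left[O_x\,\left(\Lambda_{\theta_K}\circ\mathcal C_{K-1,x}\circ\cdots\circ\mathcal C_{1,x}\circ\Lambda_{\theta_1}\right)(\rho(x))\right],\qquad\bt\in\R^K.
\end{equation}
Each gate acts on one subsystem of a finite-dimensional register. The state $\rho(x)$, the fixed channels $\mathcal C_{k,x}$ and the observable $O_x$ are arbitrary, subject to $\|O_x\|\le1$. This includes data re-uploading, mid-circuit measurements and any additional noise on the fixed gates.

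\subsection{Stability, Generalization and Overfitting Time}
The sample $S=((x_i,y_i))_{i\in[m]}$ is drawn i.i.d.\ from a distribution $\mathcal D$. The population and empirical risks are
\[
R_{\mathcal D}(\bt)=\E\,\ell(f_{\bt}(x);y),\qquad R_S(\bt)=\frac1m\sum_{i=1}^m\ell(f_{\bt}(x_i);y_i).
\]
The \emph{expected generalization gap} of an algorithm $A$ is $\gen=\E_{S,A}[R_{\mathcal D}(A(S))-R_S(A(S))]$. The algorithm is \emph{$\epsilon$-uniformly stable} if replacing one example changes $\E_A\,\ell(f_{A(S)}(x);y)$ by at most $\epsilon$, for every $S$ and $(x,y)$. This implies $|\gen|\le\epsilon$ \cite{bousquet2002,hardt2016}.

SGD starts from a fixed $\bt_0$, uses fixed step sizes $\eta_t>0$ and independent uniform indices $i_t\in[m]$, and outputs $\bt_T$, where
\[
\bt_{t+1}=\bt_t-\eta_t\nabla_{\bt}\ell(f_{\bt_t}(x_{i_t});y_{i_t}).
\]
Its \emph{training time} is $\tau=\sum_{t<T}\eta_t$. A schedule is \emph{admissible} if $\sum_{t<T}\eta_t^2\le1$.

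\begin{definition}[Overfitting Time]
Fix a noisy gate. Let $\tau^*(m,K)$ be the infimum of the training times at which SGD has $|\gen|\ge1/100$. The infimum is over all QNNs with at most $K$ trainable gates, distributions, initial points, admissible schedules, and losses satisfying Assumption \ref{ass:loss}. Let $\tau^*(m)=\inf_K\tau^*(m,K)$.
\end{definition}
Any smaller positive threshold gives the same results up to constants.

\subsection{Main Assumptions}
The following two assumptions are in force throughout.
\begin{assumption}[Normalized Loss]\label{ass:loss}
For every $y$, the function $\ell(\cdot\,;y)$ maps $[-1,1]$ to $[0,1]$, is $1$-Lipschitz, and has a $1$-Lipschitz derivative.
\end{assumption}
\begin{assumption}[Nontrivial Gate]
The channel $\Lambda_\theta$ is not constant in $\theta$.
\end{assumption}
The second assumption gives $\FI>0$, since $hV=VP$ would imply $VU_\theta=e^{-i\theta h/2}V$. The letters $c,C$ and all implied constants are positive and depend only on $(P,\cN)$.

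\section{Main Results}
We first state the classification and then the upper and lower bounds from which it follows. All proofs are in Appendix \ref{ap:proofs}.

\subsection{A Trichotomy for Quantum Noise}
\begin{theorem}[Trichotomy]\label{thm:main}
For every noisy gate and all sufficiently large $m$, the following holds.
\begin{enumerate}
\item[(a)] If the gate has type I, then $cm\le\tau^*(m)\le Cm$.
\item[(b)] If the gate has type II, then $c\log m\le\tau^*(m)\le C\log^2m$.
\item[(c)] If the gate has type III, then $\tau^*(m)=0$.
\end{enumerate}
\end{theorem}
\begin{remark}
Each type has a physical meaning. Under type I noise, the angle of a gate never changes which measurement outcomes are possible. Under type II noise, some outcome is impossible at $\theta=0$ and possible nearby. A network can then watch a very large number of gates without false alarms. Under type III noise, error correction removes the noise to first order in $\theta$ while preserving the signal.
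\end{remark}
\begin{remark}
The theorem describes what the noise on the trainable gates guarantees by itself, for all architectures. The upper bounds on the gap hold for every circuit \eqref{eq:qnn}. The circuits in the lower bounds are specially designed, and their fixed gates are ideal. We do not claim that common architectures overfit this quickly.
\end{remark}

\subsection{Uniform Stability-Based Generalization Bounds}
\begin{theorem}[Size-Independent Stability]\label{thm:stab}
Let $\FI<\infty$ and $\kappa:=3\FI+1$. For every QNN and every schedule, SGD is $\epsilon$-uniformly stable with
\[
\epsilon\le\frac{e^{\kappa\tau}-1}{m}.
\]
\end{theorem}
\begin{remark}
The constant $\kappa$ of \cite{yang2025} is proportional to $K$. Here it is a property of a single noisy gate, and the output of the network need not be small.
\end{remark}

\subsection{Optimization-Dependent Generalization Bounds}
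The next theorem depends on the optimizer only through the distance it moves. It therefore also applies to adaptive methods and to gradients estimated from finitely many shots.

Let $P=\sum_ap_a\Pi_a$ be the spectral decomposition of $P$, and define
\begin{equation}\label{eq:deconv}
\cN_\sigma(\rho)=\sum_{a,b}e^{\sigma^2(p_a-p_b)^2/8}\,\cN(\Pi_a\rho\Pi_b).
\end{equation}

\begin{theorem}[Generalization Bound]\label{thm:gen}
Let $A$ be any algorithm with $\E_{S,A}\|A(S)-\bt_0\|_2^2\le r^2$, where $r>0$.
\begin{enumerate}
\item[(a)] If the gate has type I, then $\cN_\sigma$ is a channel for some $\sigma>0$. For every such $\sigma$,
\[
|\gen|\le\frac{2r}{\sigma\sqrt m}.
\]
\item[(b)] If $\FI<\infty$ and $P^2=I$, then
\[
|\gen|\le2\sqrt{\frac{\FI r^2}{m}\left(1+\log\left(1+\frac{4K}{\FI r^2}\right)\right)}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Generalization Bound for SGD]\label{cor:sgd}
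For SGD, Theorem \ref{thm:gen} holds with
\[
r^2=2\tau+\FI(\kappa\tau+2)\sum_{t<T}\eta_t^2.
\]
In particular, one can take $r^2=C\tau$ for admissible schedules, and $r^2=3\tau$ if $\kappa^2\sum_t\eta_t^2\le1$.
\end{corollary}
\begin{remark}
For small steps, Part (b) is $\sqrt{\FI\tau/m}$ up to a logarithm. Thus $\FI\tau$ acts as the effective number of parameters. The proofs treat one gate at a time. Hence Theorems \ref{thm:stab} and \ref{thm:gen} remain valid when $(P,\cN)$ varies from gate to gate, with the largest $\FI$ and the smallest $\sigma$.
\end{remark}

\subsection{Lower Bounds on the Generalization Gap}
The first lower bound shows that $\FI$ sets the right scale for every noise channel.
\begin{theorem}[Overfitting from Metrology]\label{thm:lowF}
If $\FI<\infty$, then $\tau^*(m,K)\le4m/\FI$ for all $K\ge Cm$. If $\FI=\infty$, then $\tau^*(m)=0$.
\end{theorem}
The second separates type II from type I.
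\begin{theorem}[Fast Overfitting]\label{thm:lowII}
For every type II gate there is $q_0\geq2$ with the following property. If $B\in[m]$ and $q:=m/B\ge q_0$, then
\[
\tau^*(m,K)\le CB\log^2q\qquad\text{for all }K\ge Be^{Cq\log q}.
\]
\end{theorem}
\begin{corollary}[Dependence on the Number of Gates]\label{cor:finite}
Let the gate have type II with $P^2=I$, and put $L=\log(K/m)$. If $C\le L\le m$, then
\[
c\,\frac mL\le\tau^*(m,K)\le C\,\frac{m\log^3L}{L}.
\]
\end{corollary}
\begin{remark}
Take $B=1$ in Theorem \ref{thm:lowII}. For a type II gate, any bound $|\gen|\le g(\tau)/\sqrt m$ with $g$ increasing and independent of $K$ must then have $g(\tau)\ge e^{c\sqrt\tau}$ for large $\tau$. So the superpolynomial growth in Theorem \ref{thm:stab} reflects actual overfitting. The separation from type I does not require exponentially large circuits. Taking $q$ to be a large constant gives $\tau^*(m,K)\le\delta m$ with $K=\mathcal O_\delta(m)$, for any $\delta>0$ and large $m$.
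\end{remark}

\section{Evaluation on Standard Noise Models}
Table \ref{tab:types} gives the types of the usual single-qubit channels, with noise strictly between none and complete. Each entry follows by inspecting $\cK$.

\begin{table}[H]
\centering
\caption{Types of noisy Pauli rotations.}\label{tab:types}
\begin{tabular}{llcc}
\toprule
Noise & $\cK$ & $P=Z$ & $P=X,Y$\\
\midrule
Depolarizing & all $2\times2$ matrices & I & I\\
Finite-temperature damping & all $2\times2$ matrices & I & I\\
Amplitude damping with dephasing & upper triangular matrices & I & II\\
Amplitude damping & $\operatorname{span}\{\operatorname{diag}(1,\sqrt{1-p}),\ket0\bra1\}$ & II & II\\
Erasure & $\operatorname{span}\{I,\ket e\bra0,\ket e\bra1\}$ & II & II\\
Dephasing & $\operatorname{span}\{I,Z\}$ & I & III\\
No noise & $\operatorname{span}\{I\}$ & III & III\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Depolarizing noise.} Let $\cN(\rho)=(1-p)\rho+pI/2$. The map $\cN_\sigma$ scales the Bloch vector by $1-p$ along the rotation axis and by $(1-p)e^{\sigma^2/2}$ across it. It is a channel when $2(1-p)e^{\sigma^2/2}\le2-p$, which holds for $\sigma^2=p$. With small steps we obtain $|\gen|\le\sqrt{12\tau/(pm)}$ for QNNs of any size. Since $\FI=\Theta(1/p)$ as $p\to0$ \cite{dkg2012}, Theorem \ref{thm:lowF} shows that the time scale $pm$ is sharp.

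\textbf{Amplitude damping.} For $P=Z$ one has $\FI=4(1-p)/p$ \cite{dkg2012}, of the same order as for depolarizing noise. Nevertheless $\tau^*(m)$ is only polylogarithmic. The Pauli twirl of this channel has four independent Kraus operators. Twirling therefore changes the type from II to I, and raises $\tau^*(m)$ to $\Theta(m)$.

\textbf{Dephasing.} The same channel has type I after a $Z$ rotation and type III after an $X$ rotation. The noise level alone thus does not determine whether noise regularizes.

\section{Conclusion}
We classified noisy gates by how long they protect an arbitrarily large QNN from overfitting. Noise gives size-independent protection exactly when it rules out the Heisenberg limit. The protection lasts for a time linear in the sample size exactly when the generator preserves the span of the Kraus operators. Two quantitative questions remain for type II: the exact order of $\tau^*(m)$ between $\log m$ and $\log^2m$, and whether Theorem \ref{thm:gen}(b) holds without $P^2=I$. Our results concern the generalization gap. Whether noise lowers the test error also depends on its effect on the training error.

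\newpage
\appendix

\section{Notations}
\begin{table}[H]
\centering
\caption{Symbols used in the proofs.}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$P,\ \cN,\ \Lambda_\theta$ & generator, noise channel, noisy gate\\
$V,\ \cK$ & Stinespring isometry of $\cN$, span of its Kraus operators\\
$\FI,\ \kappa$ & the quantity \eqref{eq:F}, and $3\FI+1$\\
$h,\ D$ & a minimizer in \eqref{eq:F}, and $D=hV-VP$; thus $V^\dagger D=0$ and $\|D\|^2=\FI$\\
$K,\ m,\ \tau$ & number of trainable gates, sample size, training time\\
$\varepsilon_1,\dots,\varepsilon_m$ & independent uniform signs\\
\bottomrule
\end{tabular}
\end{table}

\section{Auxiliary Lemmas}
We use two published results.

\begin{lemma}[see \cite{zhou2021}, Theorems 1 and 2]\label{lem:ZJ}
Let $\FI_b$ be the maximum, over input states $\psi$ with an ancilla, of the quantum Fisher information of $\rho_\theta=(\Lambda_\theta^{\otimes b}\otimes\mathrm{id})(\psi)$ at $\theta=0$. This information is $\Tr(\rho_0\mathsf L^2)$, where $\mathsf L$ is Hermitian and $\rho_0'=(\mathsf L\rho_0+\rho_0\mathsf L)/2$. Then $\FI_b/b\to\FI\in[0,\infty]$ as $b\to\infty$.
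\end{lemma}

\begin{lemma}[see \cite{tropp2012}, Corollary 3.3]\label{lem:Tropp}
If $H$ is a fixed Hermitian matrix and $X$ is a random one, then $\E\Tr e^{H+X}\le\Tr\exp(H+\log\E e^X)$.
\end{lemma}
Since $\log\cosh M\preceq M^2/2$, repeated use of Lemma \ref{lem:Tropp} gives, for Hermitian $M_i$,
\begin{equation}\label{eq:tropp}
\E\Tr\exp\Big(H+\sum_i\big(\lambda\varepsilon_iM_i-\tfrac12\lambda^2M_i^2\big)\Big)\le\Tr e^H.
\end{equation}

The next two lemmas are standard, and we include short proofs.

\begin{lemma}[Penalized Symmetrization; cf.\ \cite{meir2003}]\label{lem:sym}
Let $\mathcal I:\R^K\to[0,\infty)$ satisfy, for all $x_1,\dots,x_m$ and $\lambda>0$,
\begin{equation}\label{eq:pen}
\E\sup_{\bt}\Big[\lambda\sum_i\varepsilon_if_{\bt}(x_i)-\mathcal I(\bt)\Big]\le\frac{\lambda^2m}2.
\end{equation}
Then every algorithm satisfies $|\gen|\le\sqrt{8\,\E\,\mathcal I(A(S))/m}$.
\end{lemma}
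\begin{proof}
Introducing an independent copy of $S$ and random signs gives
\[
\E\sup_{\bt}\big[\pm\lambda m(R_{\mathcal D}-R_S)(\bt)-2\mathcal I(\bt)\big]\le2\,\E\sup_{\bt}\Big[\lambda\sum_i\varepsilon_i\ell(f_{\bt}(x_i);y_i)-\mathcal I(\bt)\Big].
\]
We remove $\ell$ one index at a time. For any function $G$ and any $1$-Lipschitz $\varphi$,
\[
\sup_{\bt,\bt'}\big[G(\bt)+G(\bt')+\lambda\varphi(f_{\bt})-\lambda\varphi(f_{\bt'})\big]\le\sup_{\bt,\bt'}\big[G(\bt)+G(\bt')+\lambda|f_{\bt}-f_{\bt'}|\big],
\]
and by symmetry the absolute value can be dropped. So \eqref{eq:pen} bounds the first display by $\lambda^2m$. Hence $|\gen|\le\lambda+2\,\E\,\mathcal I(A(S))/(\lambda m)$, and we optimize over $\lambda$.
\end{proof}

\begin{lemma}[Reduction to Gradient Flow]\label{lem:flow}
Fix a QNN, a loss and a finitely supported $\mathcal D$. Let $\bt(t)$ solve $\dot{\bt}=-\nabla R_S(\bt)$ with $\bt(0)=0$.
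\begin{enumerate}
\item[(a)] If $\E[R_{\mathcal D}(\bt(\tau))-R_S(\bt(\tau))]>1/100$, then $\tau^*(m,K)\le\tau$.
\item[(b)] Suppose that the gates are divided into groups of size $N$, and that $f_{\bt}$ is symmetric in the angles of each group. Then the flow stays in the subspace where all angles of group $l$ equal $\phi_l/\sqrt N$, and $\phi$ follows the gradient flow of the restricted risk.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The schedule $\eta_t=\tau/T$ is admissible for $T\ge\tau^2$. The gradients are bounded and Lipschitz. SGD is therefore the Euler scheme of the flow, perturbed by a martingale whose maximum has second moment $\mathcal O(1/T)$. By Gronwall's inequality, $\bt_T\to\bt(\tau)$ in probability as $T\to\infty$. The risks are bounded and continuous, so the expected gaps converge.

(b) By symmetry, the gradient at a point of the subspace lies in the subspace. The map $\phi\mapsto\bt$ is an isometry onto it.
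\end{proof}

Both lower bounds use \emph{parallel} circuits. All probes are prepared first, each passes through one gate, and a joint measurement follows. Such a circuit has the form \eqref{eq:qnn}, with swaps as its fixed channels. Within each group, we assign probes to gates by a uniformly random permutation stored in the register. This gives the symmetry required in Lemma \ref{lem:flow}(b), and it does not change $f_{\bt}$ on the subspace.

\textbf{Coherent states.} For $u\in\R^d$, the coherent state in the Fock space of $d$ modes is
\[
\ket u=e^{-\|u\|_2^2/2}\sum_{\nu\in\mathbb Z_{\ge0}^d}\frac{u^\nu}{\sqrt{\nu!}}\ket\nu.
\]
We have $\langle u'|u\rangle=e^{-\|u-u'\|_2^2/2}$, and distinct coherent states are linearly independent. The unitary displacement $\mathsf D(u)$ satisfies $\mathsf D(u)^\dagger\ket{u'}=\ket{u'-u}$. The number operator $\hat n=\sum_l\hat a_l^\dagger\hat a_l$ satisfies $\bra u\hat n\ket u=\|u\|_2^2$ and $\Tr e^{-\beta\hat n}=(1-e^{-\beta})^{-d}$. Finally,
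\begin{equation}\label{eq:vac}
\sum_l(\hat a_l-u_l)^\dagger(\hat a_l-u_l)=\mathsf D(u)\,\hat n\,\mathsf D(u)^\dagger\succeq I-\ket u\bra u.
\end{equation}

\section{Proofs of Main Results}\label{ap:proofs}
For a fixed input $x$, purify $\rho(x)$ to a unit vector $\psi_{\rm in}$ and dilate each fixed channel to an isometry $Y_k$. Every gate has its own copy of the environment $E$.

\subsection{Proof of Theorem \ref{thm:stab}}
The first bound below is the channel extension argument of \cite{fujiwara2008,dm2014}. The second applies it twice.

\begin{lemma}[Size-Independent Smoothness]\label{lem:smooth}
If $\FI<\infty$, every QNN satisfies $\|\nabla f_{\bt}(x)\|_2\le\sqrt\FI$ and $\|\nabla^2f_{\bt}(x)\|\le2\FI+1$.
\end{lemma}
\begin{proof}
The isometry $V_\theta=e^{i\theta h/2}VU_\theta$ dilates $\Lambda_\theta$. Its derivative is $V_\theta'=\frac i2e^{i\theta h/2}DU_\theta$, so
\[
V_\theta^\dagger V_\theta'=0,\qquad\|V_\theta'\|=\sqrt\FI/2.
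\]
Write $f=\bra\psi O_x\ket\psi$ with $\psi=V_{\theta_K}Y_{K-1}\cdots Y_1V_{\theta_1}\psi_{\rm in}$. Two derivatives of $\psi$ of order at most one in each angle are orthogonal if their last differentiated gates differ. Indeed, after the later isometries cancel, their inner product contains $V_\theta^\dagger V_\theta'$ or its adjoint.

Let $v\in\R^K$ be a unit vector. By orthogonality,
\[
\|\partial_v\psi\|_2^2=\sum_kv_k^2\|\partial_k\psi\|_2^2\le\FI/4,
\]
and hence $|\partial_vf|\le\sqrt\FI$. The vectors $\chi_k=\sum_{j<k}v_j\partial_j\partial_k\psi$ are also mutually orthogonal. The last display, applied to the first $k-1$ gates, gives $\|\chi_k\|_2\le\FI/4$. Therefore $\|\sum_kv_k\chi_k\|_2\le\FI/4$. Now
\[
\sum_{j\ne k}v_jv_k\partial_j\partial_kf=4\operatorname{Re}\sum_kv_k\bra\psi O_x\ket{\chi_k}+2\bra{\partial_v\psi}O_x\ket{\partial_v\psi}-2\sum_kv_k^2\bra{\partial_k\psi}O_x\ket{\partial_k\psi},
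\]
which has absolute value at most $\FI+\FI/2+\FI/2$. Finally, $\partial_k^2$ inserts a double commutator with $P/2$ into \eqref{eq:qnn}, so $|\partial_k^2f|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
By Lemma \ref{lem:smooth} and Assumption \ref{ass:loss}, the map $\bt\mapsto\ell(f_{\bt}(x);y)$ is $\sqrt\FI$-Lipschitz and has a $\kappa$-Lipschitz gradient. Run SGD with the same indices on two samples that differ in one example. Let $\delta_t$ be the expected distance between the iterates. The differing example is chosen with probability $1/m$, so
\[
\delta_{t+1}\le(1+\eta_t\kappa)\delta_t+2\eta_t\sqrt\FI/m.
\]
Thus $\delta_t+2\sqrt\FI/(\kappa m)$ grows by a factor of at most $e^{\eta_t\kappa}$ in step $t$. It follows that $\epsilon\le\sqrt\FI\,\delta_T\le2\FI(e^{\kappa\tau}-1)/(\kappa m)$, and $2\FI\le\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}
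\begin{proof}[Proof of Part (a)]
The map $\cN_\sigma$ preserves trace and Hermiticity. Each $\Pi_a$ is a polynomial in $P$, so $E_i\Pi_a\in\cK$. Hence
\[
\cN_\sigma(\rho)=\sum_{i,j}c_{ij}(\sigma)E_i\rho E_j^\dagger.
\]
The matrix $c(\sigma)$ is unique by linear independence. It is Hermitian and continuous in $\sigma$, and $c(0)=I$. For small $\sigma>0$ it is positive, so $\cN_\sigma$ is a channel.

Let $\tilde f$ be the QNN obtained by replacing $\cN$ with $\cN_\sigma$, so that $|\tilde f|\le1$. Adding a centered Gaussian of variance $\sigma^2$ to an angle multiplies the term $\Pi_a\rho\Pi_b$, on average, by $e^{-\sigma^2(p_a-p_b)^2/8}$. This cancels the factor in \eqref{eq:deconv}. The output is linear in each gate, so
\[
f_{\bt}(x)=\E_{\omega\sim Q_{\bt}}\tilde f_\omega(x),
\]
where $Q_{\bt}$ is Gaussian with mean $\bt$ and covariance $\sigma^2I$.

Put $\mathcal I(\bt)=\mathrm{KL}(Q_{\bt}\|Q_{\bt_0})=\|\bt-\bt_0\|_2^2/(2\sigma^2)$. The Donsker--Varadhan inequality gives
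\[
\sup_{\bt}\Big[\lambda\sum_i\varepsilon_if_{\bt}(x_i)-\mathcal I(\bt)\Big]\le\log\E_{\omega\sim Q_{\bt_0}}\exp\Big(\lambda\sum_i\varepsilon_i\tilde f_\omega(x_i)\Big).
\]
Jensen's inequality and $\cosh\lambda\le e^{\lambda^2/2}$ give \eqref{eq:pen}. Now apply Lemma \ref{lem:sym}.
\end{proof}

For Part (b), we replace the Gaussian $Q_{\bt}$ with a coherent state, and the bounded function $\tilde f$ with an operator of bounded second moment. Define $u(\bt)\in\R^{2K}$ by
\[
u_{k,1}=\sqrt{\FI/2}\,(\cos\theta_k-\cos\theta_{0,k}),\qquad u_{k,2}=\sqrt{\FI/2}\,(\sin\theta_k-\sin\theta_{0,k}).
\]
Then $\|u(\bt)\|_2^2\le\FI\|\bt-\bt_0\|_2^2/2$. If $P^2=I$, the function $f_{\bt}$ is $2\pi$-periodic in each angle, so it depends only on $u(\bt)$.

\begin{lemma}[Coherent-State Representation]\label{lem:rep}
Let $\FI<\infty$ and $P^2=I$. Let $\Theta\subset\R^K$ be a finite set on which $u$ is injective, and let $\mathcal H_\Theta=\operatorname{span}\{\ket{u(\bt)}:\bt\in\Theta\}$. For every input $x$ there is a Hermitian operator $M$ on $\mathcal H_\Theta$ such that
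\[
\bra{u(\bt)}M\ket{u(\bt)}=f_{\bt}(x),\qquad\bra{u(\bt)}M^2\ket{u(\bt)}\le1\qquad\text{for all }\bt\in\Theta.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a Hermitian kernel.} For two angles with $\delta=\theta'-\theta$, define
\[
c(\delta)=\cos\tfrac\delta2\,I+i\sin\tfrac\delta2\,h,\qquad\widetilde V=c(\delta)VU_{\theta'},\qquad\Lambda_{\theta',\theta}(X)=\Tr_E\big[\widetilde VX(VU_\theta)^\dagger\big].
\]
Then $\Lambda_{\theta,\theta}=\Lambda_\theta$. The operator $c(\delta)$ acts only on $E$, so it can be moved cyclically under $\Tr_E$. Since $c(\delta)^\dagger=c(-\delta)$, we get $\Lambda_{\theta',\theta}(X)^\dagger=\Lambda_{\theta,\theta'}(X^\dagger)$.

Let $\Gamma(\bt',\bt)$ be the value of \eqref{eq:qnn} with each gate replaced by $\Lambda_{\theta_k',\theta_k}$. It follows that
\begin{equation}\label{eq:kernel}
\Gamma(\bt,\bt)=f_{\bt}(x),\qquad\overline{\Gamma(\bt',\bt)}=\Gamma(\bt,\bt').
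\end{equation}

\emph{Step 2: one gate.} From $hV=VP+D$ and $P^2=I$ we get $c(\delta)V=Ve^{i\delta P/2}+i\sin\frac\delta2\,D$. Also $i\sin\frac\delta2\,e^{-i\delta P/2}=\frac12P(I-e^{-i\delta P})$. Therefore
\[
\widetilde V=VU_\theta+\tfrac12DP\,(I-e^{-i\delta P})\,U_\theta,
\]
where
\[
I-e^{-i\delta P}=\big[-(\cos\theta'-\cos\theta)I+i(\sin\theta'-\sin\theta)P\big]e^{i\theta P}.
\]
Fix $\bt$, and put $\Delta=u(\bt')-u(\bt)$. For gate $k$, these identities give
\[
\widetilde V=W_{k,0}+\Delta_{k,1}W_{k,1}+\Delta_{k,2}W_{k,2}.
\]
The operators $W_{k,j}$ do not depend on $\bt'$. We have $W_{k,0}=VU_{\theta_k}$, and each of $W_{k,1},W_{k,2}$ is $D/\sqrt{2\FI}$ multiplied on the right by a unitary. The ranges of $V$ and $D$ are orthogonal, so
\begin{equation}\label{eq:row}
\sum_{j=0}^2W_{k,j}W_{k,j}^\dagger=VV^\dagger+DD^\dagger/\FI\preceq I.
\end{equation}

\emph{Step 3: all gates.} For $\nu\in\{0,1,2\}^K$, let $\psi_\nu=W_{K,\nu_K}Y_{K-1}\cdots Y_1W_{1,\nu_1}\psi_{\rm in}$. The property $0\preceq X\preceq I$ is preserved by $X\mapsto Y_kXY_k^\dagger$. By \eqref{eq:row}, it is also preserved by $X\mapsto\sum_jW_{k,j}XW_{k,j}^\dagger$. Hence $\sum_\nu\ket{\psi_\nu}\bra{\psi_\nu}\preceq I$. The vector $\psi_0$ has norm one, so the numbers $c_\nu=\bra{\psi_0}O_x\ket{\psi_\nu}$ satisfy
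\[
\sum_\nu|c_\nu|^2\le1,\qquad\Gamma(\bt',\bt)=\sum_\nu c_\nu\prod_{k:\nu_k\ne0}\Delta_{k,\nu_k}.
\]

\emph{Step 4: the operator.} Let $\ket{1_\nu}$ be the Fock state with one particle in mode $(k,\nu_k)$ for each $k$ with $\nu_k\ne0$, and no other particles. These states are orthonormal. So $\xi_{\bt}=\mathsf D(u(\bt))\sum_\nu c_\nu\ket{1_\nu}$ has norm at most one, and for every $\bt'$,
\[
\langle u(\bt')|\xi_{\bt}\rangle=\sum_\nu c_\nu\langle\Delta|1_\nu\rangle=\Gamma(\bt',\bt)\,\langle u(\bt')|u(\bt)\rangle.
\]
For $\bt\in\Theta$, let $M\ket{u(\bt)}$ be the orthogonal projection of $\xi_{\bt}$ onto $\mathcal H_\Theta$. By linear independence, this defines $M$. By \eqref{eq:kernel}, it is Hermitian and has the required expectations. Finally, $\|M\ket{u(\bt)}\|_2\le\|\xi_{\bt}\|_2\le1$.
\end{proof}

\begin{proof}[Proof of Part (b)]
Fix $\beta,\lambda>0$, inputs $x_1,\dots,x_m$, and a set $\Theta$ as in Lemma \ref{lem:rep}. Let $M_i$ be the operator for $x_i$. Let $\hat n_\Theta$ be the compression of $\hat n$ to $\mathcal H_\Theta$. The min--max principle gives $\Tr e^{-\beta\hat n_\Theta}\le\Tr e^{-\beta\hat n}=(1-e^{-\beta})^{-2K}$. Put
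\[
X=-\beta\hat n_\Theta+\sum_i\big(\lambda\varepsilon_iM_i-\tfrac12\lambda^2M_i^2\big).
\]
For every $\bt\in\Theta$, Lemma \ref{lem:rep} gives
\[
\lambda\sum_i\varepsilon_if_{\bt}(x_i)-\beta\|u(\bt)\|_2^2-\frac{\lambda^2m}2\le\bra{u(\bt)}X\ket{u(\bt)}\le\log\Tr e^X.
\]
By Jensen's inequality and \eqref{eq:tropp}, $\E\log\Tr e^X\le-2K\log(1-e^{-\beta})$. The left side of the display is continuous and periodic, so we can choose $\Theta$ to contain a maximizer for each of the $2^m$ sign vectors. This proves \eqref{eq:pen} with
\[
\mathcal I(\bt)=\beta\|u(\bt)\|_2^2-2K\log(1-e^{-\beta}).
\]
Let $\mu=\FI r^2/2$ and $\beta=\log(1+2K/\mu)$. Then
\[
\E\,\mathcal I(A(S))\le\beta\mu+2K\log\Big(1+\frac\mu{2K}\Big)\le\mu(1+\beta).
\]
Lemma \ref{lem:sym} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sgd}}
\begin{proof}
The stochastic gradients are unbiased and have norm at most $\sqrt\FI$. Since $\nabla R_S$ is $\kappa$-Lipschitz,
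\[
\E R_S(\bt_{t+1})\le\E R_S(\bt_t)-\eta_t\E\|\nabla R_S(\bt_t)\|_2^2+\tfrac12\kappa\FI\eta_t^2.
\]
Summing, and using $0\le R_S\le1$, we get $\sum_t\eta_t\E\|\nabla R_S(\bt_t)\|_2^2\le1+\frac12\kappa\FI\sum_t\eta_t^2$.

The vector $\bt_0-\bt_T$ equals $\sum_t\eta_t\nabla R_S(\bt_t)$ plus a martingale with second moment at most $\FI\sum_t\eta_t^2$. By the Cauchy--Schwarz inequality,
\[
\E\|\bt_T-\bt_0\|_2^2\le2\tau\Big(1+\tfrac12\kappa\FI\sum_t\eta_t^2\Big)+2\FI\sum_t\eta_t^2.
\]
This is the stated value of $r^2$. For an admissible schedule, $\sum_t\eta_t^2\le\min\{1,\tau\}$, so it is at most $C\tau$. If $\kappa^2\sum_t\eta_t^2\le1$, then $\sum_t\eta_t^2\le\min\{\kappa^{-2},\tau/\kappa\}$. Together with $\FI\le\kappa/3$, this gives the bound $3\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowF}}
\begin{proof}
\emph{Step 1: a sensor.} Choose $b$ with $\FI_b>0$, and put $\gamma=\sqrt{\FI_b/b}$. Take an optimal state in Lemma \ref{lem:ZJ}, and let $\mathsf Z=\mathsf L/\sqrt{\FI_b}$. Then
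\[
\Tr\rho_0\mathsf Z=0,\qquad\Tr\rho_0\mathsf Z^2=1,\qquad\Tr\rho_0'\mathsf Z=\sqrt{\FI_b}.
\]
The entire function $\chi(s,\theta)=\Tr\rho_\theta e^{is\mathsf Z}$ satisfies $\chi(0,\theta)=1$. It therefore has the expansion
\[
\chi(s,\theta)=1-s^2/2+i\sqrt{\FI_b}\,s\theta+\mathcal O(|s|^3+|\theta|^3).
\]
Run $N$ copies of this experiment on a group of $Nb$ gates, and measure $\sin(N^{-1/2}\sum_{j=1}^N\mathsf Z_j)$. If all angles equal $\phi/\sqrt{Nb}$, the expectation is
\[
g(\phi)=\operatorname{Im}\chi\big(N^{-1/2},\phi/\sqrt{Nb}\big)^N.
\]
As $N\to\infty$, this power converges to $e^{-1/2+i\gamma\phi}$, locally uniformly in $\phi\in\mathbb C$. Its derivative therefore converges too. Since $e^{-1/2}\cos\frac12>\frac12$, we can fix $N$, independently of $m$, such that
\[
g'(\phi)\ge\gamma/2\qquad\text{for }|\phi|\le1/(2\gamma).
\]

\emph{Step 2: fitting random labels.} Let $x$ be uniform on $[m]$, let $y$ be an independent uniform sign, and let $\ell(f;y)=(1-yf)/2$. Use $m$ groups of gates, and on input $x$ measure group $x$. Then $R_{\mathcal D}\equiv1/2$. Let $Y_x$ be the sum of the sample labels at $x$. By Lemma \ref{lem:flow}(b),
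\[
R_{\mathcal D}-R_S=\frac1{2m}\sum_xY_xg(\phi_x),\qquad\dot\phi_x=\frac{Y_x}{2m}g'(\phi_x).
\]
Each term $Y_xg(\phi_x)$ is nondecreasing in time. If $Y_x\ne0$, then $|\phi_x|$ reaches $1/(2\gamma)$ by time $2m/\gamma^2$. From then on, $Y_x(g(\phi_x)-g(0))\ge1/4$.

We have $\E Y_x=0$. Also $Y_x\ne0$ whenever $x$ occurs exactly once, which has probability $(1-1/m)^{m-1}\ge1/e$. So the expected gap at time $2m/\gamma^2$ is at least $1/(8e)>1/100$. By Lemma \ref{lem:flow}(a),
\[
\tau^*(m,mNb)\le\frac{2m}{\FI_b/b}.
\]
If $\FI<\infty$, use Lemma \ref{lem:ZJ} to choose $b$ with $\FI_b/b\ge\FI/2$. If $\FI=\infty$, let $b\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowII}}
We first show that many noisy gates can prepare an almost pure coherent state. The error does not depend on the number of modes.

\begin{lemma}[Coherent-State Emulation]\label{lem:emul}
Suppose that $\cK P\not\subseteq\cK$. There is $\gamma>0$ with the following property. Let $d,N\ge1$, and let $\mathsf O_x$ be Hermitian contractions on the Fock space of $d$ modes. Then there is a QNN with $d$ symmetric groups of $N$ gates such that, when the angles of group $l$ equal $\phi_l/\sqrt N$,
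\[
\big|f_{\bt}(x)-\bra{\gamma\phi}\mathsf O_x\ket{\gamma\phi}\big|\le\frac{3(1+\|\phi\|_2^2)}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a qubit from one gate.} Apply $\Lambda_\theta$ to half of a maximally entangled state. Write $\ket{X}\!\rangle$ for the vectorization of $X$. The output state is
\[
\Omega_\theta\propto\sum_i\ket{E_iU_\theta}\!\rangle\langle\!\bra{E_iU_\theta}.
\]
Let $\Pi$ project onto the support of $\Omega_0$, which is the vectorization of $\cK$. The operator $(I-\Pi)\Omega_0'\Pi$ is a nonzero multiple of $\sum_i(I-\Pi)\ket{E_iP}\!\rangle\langle\!\bra{E_i}$. It does not vanish, because the $E_i$ are independent and some $E_iP\notin\cK$. So there are unit vectors $v_0\in\operatorname{ran}\Pi$ and $v_1\in\ker\Pi$ with $\gamma:=\bra{v_1}\Omega_0'\ket{v_0}>0$.

Now apply the channel with Kraus operators $\ket0\bra{v_0}+\ket1\bra{v_1}$ and $\ket0\bra e$, where $e$ ranges over an orthonormal basis of $\{v_0,v_1\}^\perp$. The resulting qubit state $\varrho$ has $\varrho_{10}=\bra{v_1}\Omega_\theta\ket{v_0}$ and $\varrho_{11}=\bra{v_1}\Omega_\theta\ket{v_1}$. Both entries vanish at $\theta=0$. So does the derivative of $\varrho_{11}$, since $\varrho_{11}\ge0$. As $\|\Omega_\theta''\|_1\le1$, for all $\theta$ we have
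\begin{equation}\label{eq:qubit}
|\varrho_{10}-\gamma\theta|\le\theta^2/2,\qquad0\le\varrho_{11}\le\theta^2/2.
\end{equation}

\emph{Step 2: a mode from $N$ qubits.} Let $\theta=\phi/\sqrt N$ and $\mu=\phi^2/2$. Put $\hat b=N^{-1/2}\sum_{k=1}^N(\ket0\bra1)_k$, and use the seminorm $\|X\|_\varrho^2=\Tr(\varrho^{\otimes N}X^\dagger X)$. By independence and \eqref{eq:qubit},
\[
\|\hat b-\gamma\phi\|_\varrho^2=\varrho_{11}-|\varrho_{10}|^2+|\sqrt N\varrho_{10}-\gamma\phi|^2\le(\mu+\mu^2)/N.
\]
Decompose the $N$ qubits by total spin. This gives an orthonormal basis $\ket{\nu;j,\alpha}$, where $j$ is the spin, $\alpha$ is a multiplicity label and $0\le\nu\le2j$. On such a vector, the number $Q$ of qubits in state $\ket1$ equals $N/2-j+\nu$, and
\[
\hat b\ket{\nu;j,\alpha}=\sqrt{\nu\,\frac{2j-\nu+1}N}\ \ket{\nu-1;j,\alpha}.
\]
Following \cite{guta2006}, apply the isometry $\ket{\nu;j,\alpha}\mapsto\ket\nu\otimes\ket{j,\alpha}$ and regard the first factor as a bosonic mode. Its annihilation operator corresponds to $\hat a\ket{\nu;j,\alpha}=\sqrt\nu\ket{\nu-1;j,\alpha}$.

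For $\nu\ge1$ we have $0\le1-(2j-\nu+1)/N\le2Q/N$ and $\nu\le Q\le N$. Hence
\[
(\hat a-\hat b)^\dagger(\hat a-\hat b)\preceq4Q^3/N^2\preceq4Q^2/N.
\]
In the state $\varrho^{\otimes N}$, the variable $Q$ is binomial with mean at most $\mu$, so $\E Q^2\le\mu+\mu^2$. The triangle inequality gives $\|\hat a-\gamma\phi\|_\varrho^2\le9(\mu+\mu^2)/N$.

\emph{Step 3: all modes.} Do this for each group, and let $\omega$ be the reduced state of the $d$ modes. Summing the last bound and using \eqref{eq:vac}, we get
\[
1-\bra{\gamma\phi}\omega\ket{\gamma\phi}\le\frac9N\Big(\frac{\|\phi\|_2^2}2+\frac{\|\phi\|_2^4}4\Big)\le\frac{9(1+\|\phi\|_2^2)^2}{4N}.
\]
By the Fuchs--van de Graaf inequality, $\big\|\omega-\ket{\gamma\phi}\bra{\gamma\phi}\big\|_1\le3(1+\|\phi\|_2^2)/\sqrt N$. Finally, measure the compression of $\mathsf O_x$ to the finite-dimensional space with at most $N$ particles in each mode.
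\end{proof}

We now prove Theorem \ref{thm:lowII}. The flow will first amplify the normalized histogram $u$ of the sample. It will then build $u^{\otimes2},u^{\otimes4},u^{\otimes8},\dots$ in successive blocks of parameters. After logarithmically many doublings, different histograms give almost orthogonal vectors. The network can then tell which inputs were in the sample.

\begin{proof}[Proof of Theorem \ref{thm:lowII}]
Let $n=\lceil4q\rceil$, $J=\lceil\log_2(6n^5)\rceil$ and $k=2^J$. The input $(\beta,x)$ is uniform on $[B]\times[n]$, the label is always $1$, and the loss is $(1-f)/2$. The network consists of $B$ copies of one circuit, with separate parameters. On input $(\beta,x)$ it evaluates copy $\beta$ at $x$. Below, $o(1)$ refers to $q\to\infty$, uniformly in $B$ and in the sample.

\emph{Step 1: readout matrices.} Let $H_j$ be the space of symmetric tensors in $(\R^n)^{\otimes2^j}$, for $0\le j\le J$. Then $H_{j+1}\subseteq H_j\otimes H_j$, and
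\[
d:=\sum_j\dim H_j\le(J+1)(k+1)^n=e^{\mathcal O(n\log n)}.
\]
Let $\mathcal U$ be the set of unit vectors $z/\|z\|_2$ with $z\in\mathbb Z_{\ge0}^n$ and $1\le\sum_xz_x\le n/2$. We have $|\mathcal U|\le\binom{2n}n\le4^n$.

If $z,z'$ give distinct $u,u'\in\mathcal U$, then $\|z\|_2^2\|z'\|_2^2-\langle z,z'\rangle^2$ is a positive integer. So $\langle u,u'\rangle^2\le1-n^{-4}$, and $\langle u,u'\rangle^k\le e^{-3n}$. The Gram matrix $\mathsf G$ of the vectors $u^{\otimes k}$ therefore satisfies $\|\mathsf G-I\|\le4^ne^{-3n}\le e^{-n}$. The polar decomposition of the matrix with columns $u^{\otimes k}$ gives orthonormal vectors $e_u\in H_J$ with
\begin{equation}\label{eq:ortho}
\|e_u-u^{\otimes k}\|_2\le\|\mathsf G^{1/2}-I\|\le e^{-n}.
\end{equation}
Define real symmetric contractions on $H_J$ by
\[
M_x=\sum_{u\in\mathcal U:\,u_x>0}e_ue_u^\top-\sum_{u\in\mathcal U:\,u_x=0}e_ue_u^\top.
\]

\emph{Step 2: the circuit.} Write $w=(w_0,\dots,w_J)\in\bigoplus_jH_j\cong\R^d$, and put $\zeta_j=w_je^{-\|w_j\|_2^2}$. Define
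\begin{equation}\label{eq:model}
F_w(x)=\frac14\Big[(\zeta_0)_x+\|\zeta_0\|_2^2+\frac1J\sum_{j=0}^{J-1}\langle\zeta_{j+1},\zeta_j\otimes\zeta_j\rangle+\langle\zeta_J,M_x\zeta_J\rangle\Big].
\end{equation}
We claim that $F_w(x)=\bra{\sqrt2w}\mathsf O_x\ket{\sqrt2w}$ for a Hermitian contraction $\mathsf O_x$. The map $\ket{\sqrt2w}\mapsto\ket w\ket w$ preserves inner products, so we may work with two copies of $\ket w$.

On the modes of block $j$, let $T_{j,a}=\ket{\mathrm{vac}}\bra{1_a}$, where $\ket{1_a}$ has one particle in mode $a$. Let $T'_{j,a}$ be the same operator on the second copy. These operators and their adjoints all have expectation $(\zeta_j)_a$. For a real matrix $\mathsf Q$, each of the operators
\[
\sum_{a,b}\mathsf Q_{a,b}\,T_{j,a}^\dagger T'_{j,b},\qquad\sum_{a,b,c}\mathsf Q_{c,(a,b)}\,T_{j+1,c}^\dagger T_{j,a}T'_{j,b}
\]
has norm $\|\mathsf Q\|$. Indeed, on the blocks involved it acts as $\mathsf Q$ between two orthonormal families, and as zero elsewhere. In the first operator take $\mathsf Q=I$ or $\mathsf Q=M_x$. In the second take the orthogonal projection from $H_j\otimes H_j$ to $H_{j+1}$. Together with $T_{0,x}$, these contractions realize all the terms of \eqref{eq:model}. The Hermitian part of their convex combination proves the claim.

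Apply Lemma \ref{lem:emul} with $N=\lceil e^n\rceil$, and use the coordinates $w=\gamma\phi/\sqrt2$. Let $G_w(x)$ be the output of the resulting circuit. The whole network has $BdN\le Be^{Cq\log q}$ gates.

Since $\FI<\infty$, Lemma \ref{lem:smooth} bounds the gradient and Hessian of $G_w(x)$ by a constant $C_1$ that depends only on the gate. The smooth function $F_w(x)$ is the pointwise limit of such outputs as $N\to\infty$, so it obeys the same bounds. On the ball of radius $\sqrt{J+1}+1$ we have $|G-F|\le\delta$, with $\delta=\mathcal O(Je^{-n/2})$. Taylor's formula with a step of length $\sqrt\delta\le1$ then gives
\begin{equation}\label{eq:C1}
\|\nabla G_w(x)-\nabla F_w(x)\|_2\le(2+C_1)\sqrt\delta\qquad\text{for }\|w\|_2\le\sqrt{J+1}.
\end{equation}

\emph{Step 3: an idealized flow.} Let $m_\beta$ be the number of examples whose input has first coordinate $\beta$. Call $\beta$ \emph{typical} if $q/2\le m_\beta\le2q$. Fix a typical $\beta$, and let $z_x$ count the examples with input $(\beta,x)$. Then
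\[
u:=z/\|z\|_2\in\mathcal U,\qquad b:=\|z\|_2/m_\beta\ge n^{-1/2}.
\]
A hat denotes the average over $x$ with weights $z_x/m_\beta$. We have $\widehat Me_u=e_u$, so \eqref{eq:ortho} gives
\begin{equation}\label{eq:eig}
\|(\widehat M-I)u^{\otimes k}\|_2\le2e^{-n}.
\end{equation}
Replacing $\widehat M$ by $I$ in $4\widehat F_w$ gives the potential
\[
\Phi(w)=b\langle\zeta_0,u\rangle+\|\zeta_0\|_2^2+\frac1J\sum_{j=0}^{J-1}\langle\zeta_{j+1},\zeta_j\otimes\zeta_j\rangle+\|\zeta_J\|_2^2.
\]
Let $\bar w$ solve $\dot{\bar w}=\nabla\Phi(\bar w)$ with $\bar w(0)=0$. The Jacobian of $w_j\mapsto\zeta_j$ is $e^{-\|w_j\|_2^2}(I-2w_jw_j^\top)$. Hence the subspace $\{w_j=a_ju^{\otimes2^j}\text{ for all }j\}$ is invariant. With $s(a)=ae^{-a^2}$ and $s_j=s(a_j)$, the flow on it is
\begin{align*}
\dot a_0&=s'(a_0)\big[b+2s_0+2s_0s_1/J\big],\\
\dot a_j&=s'(a_j)\big[s_{j-1}^2+2s_js_{j+1}\big]/J\qquad(0<j<J),\\
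\dot a_J&=s'(a_J)\big[s_{J-1}^2/J+2s_J\big].
\end{align*}
On $[0,1/\sqrt2]$ we have $s,s'\ge0$, and $s'(1/\sqrt2)=0$. So every $a_j$ stays in this interval and is nondecreasing. In particular, $\|\bar w\|_2\le\sqrt{J+1}$.

On $[0,1/2]$ we have $s'(a)\ge1/3$ and $2s(a)\ge a$. Also $s(1/2)\ge1/3$. Until $a_0$ reaches $1/2$, it satisfies $\dot a_0\ge(b+a_0)/3$, so this takes time at most $3\log(1+\sqrt n)$. Once $a_{j-1}\ge1/2$, we have $\dot a_j\ge1/(27J)$ until $a_j$ reaches $1/2$. This takes time at most $14J$. Therefore
\[
s_J(t)\ge1/3\qquad\text{for all }t\ge t_*:=3\log(1+\sqrt n)+14J^2,
\]
and $t_*=\mathcal O(\log^2q)$.

Now compare the empirical and uniform averages of $F_{\bar w}(x)$. The two middle terms of \eqref{eq:model} do not depend on $x$. The first term contributes $\frac14s_0(b-\frac1n\sum_xu_x)\ge0$. For the last term, $\langle e_u,M_xe_u\rangle$ has empirical average $1$. Its uniform average is at most $0$, since $u$ has at most $n/2$ nonzero entries. Using \eqref{eq:ortho}, for $t\ge t_*$ we obtain
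\begin{equation}\label{eq:idealgap}
\widehat F_{\bar w(t)}-\frac1n\sum_xF_{\bar w(t)}(x)\ge\frac{s_J^2}4-e^{-n}\ge\frac1{36}-o(1).
\end{equation}

\emph{Step 4: the true flow.} Let $w^\beta$ be the parameters of copy $\beta$. The empirical risk is
\[
R_S=\frac12-\sum_\beta\frac{m_\beta}{2m}\widehat G_{w^\beta},
\]
where each hat refers to the examples of that copy, and $\widehat G=0$ if there are none. By Lemma \ref{lem:flow}(b), $\dot w^\beta=-\frac{\gamma^2}2\nabla_{w^\beta}R_S$. Thus $w^\beta(\tau)=w(t_\beta)$, where
\[
\dot w=4\nabla\widehat G_w,\qquad w(0)=0,\qquad t_\beta=\frac{\gamma^2m_\beta\tau}{16m}.
\]
Choose $\tau=32Bt_*/\gamma^2$. Then $t_\beta\in[t_*,4t_*]$ for every typical $\beta$.

The Jacobian in Step 3 has norm at most one. By \eqref{eq:C1} and \eqref{eq:eig}, along the curve $\bar w$ the vector fields $4\nabla\widehat G$ and $\nabla\Phi$ differ by at most $4(2+C_1)\sqrt\delta+4e^{-n}=\mathcal O(e^{-n/5})$. The field $4\nabla\widehat G$ is $4C_1$-Lipschitz. Gronwall's inequality gives
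\[
\sup_{t\le4t_*}\|w(t)-\bar w(t)\|_2\le\mathcal O\big(t_*e^{16C_1t_*}e^{-n/5}\big)=o(1),
\]
because $t_*=\mathcal O(\log^2n)$. Hence $G_{w(t)}(x)=F_{\bar w(t)}(x)+o(1)$ for these $t$, uniformly in $x$. By \eqref{eq:idealgap}, at time $\tau$ every typical $\beta$ satisfies
\[
g_\beta:=\widehat G_{w^\beta}-\frac1n\sum_xG_{w^\beta}(x)\ge\frac1{36}-o(1).
\]

\emph{Step 5: the expected gap.} We have
\[
R_{\mathcal D}-R_S=\frac1{2B}\sum_\beta g_\beta+\frac1{2m}\sum_\beta(m_\beta-q)\widehat G_{w^\beta}.
\]
Each $m_\beta$ has mean $q$ and variance at most $q$. So $\beta$ is atypical with probability at most $4/q$, and in that case $g_\beta\ge-2$. The second term has expected absolute value at most $1/(2\sqrt q)$. The expected gap is therefore at least $1/72-o(1)$, which exceeds $1/100$ for $q\ge q_0$. Since $\tau=\mathcal O(B\log^2q)$, Lemma \ref{lem:flow}(a) completes the proof.
\end{proof}

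\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:finite}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
For type I, Theorem \ref{thm:gen}(a) and Corollary \ref{cor:sgd} give $|\gen|\le C\sqrt{\tau/m}$ for all admissible schedules. Hence $\tau^*(m)\ge cm$. Theorem \ref{thm:lowF} gives $\tau^*(m)\le4m/\FI$.

For type II, Theorem \ref{thm:stab} gives $\tau^*(m)\ge\kappa^{-1}\log(1+m/100)$. Theorem \ref{thm:lowII} with $B=1$ gives $\tau^*(m)\le C\log^2m$.

For type III we have $\FI=\infty$, and Theorem \ref{thm:lowF} gives $\tau^*(m)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Suppose that $|\gen|\ge1/100$ at time $\tau$, with an admissible schedule. Theorem \ref{thm:gen}(b) with $r^2=C\tau$ gives $m\le C\tau\log(e+K/\tau)$. For $v=m/\tau$, this implies
\[
v\le C\log(e+ve^L)\le C\big(L+\log(e+v)\big).
\]
So $v=\mathcal O(L)$, which is the lower bound.

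For the upper bound, put $q'=c'L/\log L$ with a small constant $c'>0$, and let $B=\lceil m/q'\rceil$. Since $L\le m$, we have $q=m/B\in[q'/2,q']$. For large $L$ this gives $q\ge q_0$ and $Be^{Cq\log q}\le me^L=K$. Theorem \ref{thm:lowII} then yields $\tau^*(m,K)\le CB\log^2q=\mathcal O(m\log^3L/L)$.
\end{proof}

\end{document}
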